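# Sharp thresholds for rank-based estimation of the number of factors under heterogeneous noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Li and Yao count weak factors through the outlying eigenvalues of the Spearman correlation matrix. We ask how much weaker the factors may be for the best rank-based estimator, when $p/n\to c$ and each variable has its own unknown error law. We assume delocalized loadings, factors with more than two moments, and independent errors with bounded Fisher information. A spectral estimator that combines several rank scores is then consistent above an explicit strength $s_*$, given by a Hilbert–Schmidt norm. For families of normal, logistic and Student $t_\nu$ laws with $\nu\ge1$, no rank-based estimator is consistent below $s_*$, and the Spearman threshold lies between $s_*$ and $5s_*/3$.

We also show that ranking loses information. Consider $d$ normal scale mixtures that satisfy a regularity condition and have unit Fisher information. Raw data need strength $\sqrt c$, and ranks need strictly more whenever $d\ge2$. In the worst case, ranks need $\sqrt{cd}$ for $d\le3$ and $(2+o(1))\,c\log d$ as $d\to\infty$.

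## 1 Introduction

Ranks are attractive in factor analysis because they require neither moments of the errors nor a common measurement scale. This paper studies what they cost when the factors are weak. We work with the model
$$
y_{ij}=T_j(\mathbf b_j^\top\mathbf f_i+e_{ij}),\qquad i\in[n],\ j\in[p].\tag{1}
$$
Here $\mathbf f_i\in\mathbb R^K$ are the factors, $\mathbf b_j^\top$ are the rows of the loading matrix $\mathbf B$, and the links $T_j$ are unknown and strictly increasing. The errors of variable $j$ have an unknown density $g_j$ from a family $\mathcal G$. The goal is to estimate $K$ when $p/n\to c$ and $\mathbf B^\top\mathbf B\succeq s\mathbf I_K$ for a fixed *strength* $s$.

Qiu, Li and Yao (2023) treat linear links $T_j(x)=\psi_jx$ and a single error law, which is a scale mixture of normals. Their estimator targets the factors that produce outliers in the Spearman correlation matrix. They do not ask whether another use of the ranks could find the remaining factors.

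Related work falls into two groups. The first studies a given rank matrix. Limiting spectra of the Spearman matrix were found by Bai and Zhou (2008), Wu and Wang (2022) and Bouchaud et al. (2026). Jha (2026) selects the latent dimension by a rank version of parallel analysis.

The second group studies detection limits from raw data. Onatski et al. (2013) and El Alaoui and Jordan (2018) treat Gaussian noise. For other noise, applying the score function to each entry lowers the spectral threshold to a value set by the Fisher information (Lesieur et al., 2015; Perry et al., 2018; Jung et al., 2021). Kunisky (2024) proves matching bounds against low-degree statistics, and arXiv:2612.27413 gives optimal tests below the threshold. Guionnet et al. (2025) allow a known inhomogeneous noise profile. In these works the noise law is either common to all entries or known for each entry.

In many problems, passing to ranks loses nothing asymptotically (Hájek et al., 1999; Hoff et al., 2014; Mao and Wee, 2026). Model (1) behaves differently. The raw values of variable $j$ reveal the shape of $g_j$, and hence the best score for that variable. Its ranks form a uniform permutation whatever $g_j$ is. Table 1 shows the effect on the strength required.

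| Error laws | Raw data | Best use of ranks | Spearman matrix |
|---|---|---|---|
| logistic | 1 | 1 | 1 |
| normal | 1 | 1 | $\pi/3$ |
| Cauchy | 1 | 1 | $\pi^2/6\approx1.64$ |
| logistic and Cauchy | 1 | $\{2/(1+6/\pi^2)\}^{1/2}\approx1.12$ | $\pi^2/6$ |
| worst three regular mixtures | 1 | $\sqrt3$ | unbounded |

*Table 1. Thresholds divided by $\sqrt c$, with every law scaled to unit Fisher information. The entries follow from Section 3. Regular mixtures are defined in Section 2.4.*

Our contribution has two parts. First, we give a threshold $s_*(\mathcal G)$ and a spectral estimator that attains it without knowing $\mathcal G$. We prove that no rank-based estimator does better for a class of families that includes normal, logistic and Student errors with $\nu\ge1$. Second, we construct families on which every rank-based estimator needs an arbitrarily larger strength than raw data do, and we find the sharp growth of this loss in the number of error laws. To our knowledge, neither the threshold for heterogeneous errors nor the loss was known. Our upper bounds need factors with more than two moments, but the errors need none.

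Several ingredients come from earlier work.

- Stacking several transforms of each variable is an old idea in nonlinear multivariate analysis (Gifi, 1990).
- Our weights, and a detection criterion that sums squared signal strengths, appear in optimally weighted PCA of independent data blocks (Hong et al., 2023; Baharav et al., 2025).
- Our least favourable mixture is an operator analogue of the maximin score of Gastwirth (1966).
- The lower bounds use conditional second moments, as in Perry et al. (2018) and Banks et al. (2018), and an inequality of Kunisky (2024). Banks et al. found a similar gap between logarithmic and spectral thresholds in sparse PCA.

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The $i$-th largest eigenvalue is $\lambda_i$. The space of mean-zero functions in $L^2(0,1)$ is $\mathcal H$, and $a\otimes a$ is the operator $h\mapsto\langle a,h\rangle a$. The centering matrix is $\mathbf P=\mathbf I_n-\mathbf 1\mathbf 1^\top/n$. Constants $C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

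Section 2 states the general results and Section 3 the examples. Section 4 discusses their limits, and Section 5 contains the proofs.

## 2 Main results

### 2.1 Rank score matrices

Fix $s\ge0$ and $L\ge1$.

**Assumption 1.** $p/n\to c\in(0,\infty)$.

**Assumption 2.** The errors are independent of each other and of the factors, and $e_{ij}$ has density $g_j\in\mathcal G$. The fixed family $\mathcal G$ consists of positive, absolutely continuous densities whose Fisher informations $I(g)=\int g'^2/g$ are uniformly bounded.

**Assumption 3.** $0\le K\le L$. The $\mathbf f_i$ are i.i.d. with mean zero, covariance $\mathbf I_K$ and $\mathbb E\|\mathbf f_i\|^{2+1/L}\le L$.

**Assumption 4.** $\max_j\|\mathbf b_j\|\le L/\sqrt p$ and $\mathbf B^\top\mathbf B\succeq s\mathbf I_K$.

These assumptions hold throughout. Let $\Theta_n(\mathcal G,s,L)$ be the set of models (1) that satisfy them. It increases with $L$.

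**Definition 2.1.** The threshold $s_{\rm rank}(\mathcal G)$ is the infimum of those $s$ such that, for every $L$, some function $\widehat K$ of the ranks $r_{ij}=\sum_l\mathbb 1\{y_{lj}\le y_{ij}\}$ satisfies
$$\sup_{\Theta_n(\mathcal G,s,L)}\mathbb P(\widehat K\ne K)\to0 .$$
The threshold $s_{\rm raw}(\mathcal G)$ is defined in the same way, allowing all functions of the data but only links $T_j(x)=\psi_jx$ with unknown $\psi_j>0$.

For a density $g$ with distribution function $G$, the score is $\varphi_g=-(g'/g)\circ G^{-1}\in\mathcal H$, and $\|\varphi_g\|^2=I(g)$. Rescaling $g$ multiplies $\varphi_g$ by a constant. The Cauchy–Schwarz inequality and integration by parts give, for a polynomial $a$ and $e\sim g$,
$$
\|g\|_\infty\le I(g)^{1/2},\quad |g(x)-g(y)|\le I(g)^{3/4}|x-y|^{1/2},\quad
\langle a,\varphi_g\rangle=\mathbb E\{a'(G(e))g(e)\}.\tag{2}
$$

A *weight operator* has the form $\mathbf Q=\sum_{k=1}^mq_k\,a_k\otimes a_k$, where the $a_k\in\mathcal H$ are orthonormal polynomials, $q_k>0$, and $c\sum_kq_k^2=1$. Its *rank score matrix* is
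$$
\mathbf M_{\mathbf Q}=\frac1n\sum_{k=1}^m w_k\mathbf A_k\mathbf A_k^\top,\qquad
\mathbf A_k=\mathbf P\,\bigl(a_k(r_{ij}/n)\bigr)_{n\times p},\qquad w_k=\frac{q_k}{1+q_k}.
$$
If $m=1$ and $a_1$ is the linear score $\omega(u)=\sqrt{12}\,(u-\tfrac12)$, the nonzero eigenvalues of $\mathbf M_{\mathbf Q}$ are those of the Spearman matrix multiplied by $w_1(1-n^{-2})$.

### 2.2 Phase transition theory

For $0<x\le1$, put $q_k(x)=w_kx/(1-w_kx)$ and
$$
\Lambda(x)=\frac1x+c\sum_k\frac{w_k}{1-w_kx},\qquad
\boldsymbol\Gamma_n(x)=\sum_{j=1}^p\sum_{k=1}^mq_k(x)\langle a_k,\varphi_{g_j}\rangle^2\,\mathbf b_j\mathbf b_j^\top .
$$
We have $q_k(1)=q_k$ and $x^2\Lambda'(x)=c\sum_kq_k(x)^2-1$. Hence $\Lambda$ decreases strictly from $\infty$ to $\lambda_+=\Lambda(1)=1+c\operatorname{tr}\mathbf Q$.

**Theorem 2.2 (Phase transition).** *Fix a weight operator $\mathbf Q$, $x\in(0,1)$ and $\eta>0$. Let $N(\mathbf Q,x)$ be the number of eigenvalues of $\mathbf M_{\mathbf Q}$ above $\Lambda(x)$. Then w.h.p., uniformly over $\Theta_n(\mathcal G,0,L)$,*
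$$
\#\{i:\lambda_i(\boldsymbol\Gamma_n(x))>1+\eta\}\le N(\mathbf Q,x)\le\#\{i:\lambda_i(\boldsymbol\Gamma_n(x))>1-\eta\}\le K.
$$

Letting $x\uparrow1$, outliers correspond to the eigenvalues above one of
$$\boldsymbol\Gamma_n(1)=\sum_j\langle\varphi_{g_j},\mathbf Q\varphi_{g_j}\rangle\mathbf b_j\mathbf b_j^\top .$$
By (2), $\langle\omega,\varphi_g\rangle=\sqrt{12}\int g^2$. So the critical strength for the Spearman matrix to show all $K$ factors throughout the class is
$$
s_{\rm Sp}(\mathcal G)=\frac{\sqrt c}{\inf_{g\in\mathcal G}12(\int g^2)^2}.
$$
For a single scale mixture and factors of unit variance, the denominator is the constant $\gamma$ of Qiu, Li and Yao (2023).

**Remark 2.3.** Take $K=1$ and $\mathbf C=\sum_jb_j^2\,\varphi_{g_j}\otimes\varphi_{g_j}$. Four procedures compare the following quantities with $\sqrt c$:
$$
\langle\omega,\mathbf C\omega\rangle\le\|\mathbf C\|\le\|\mathbf C\|_{\rm HS}\le\operatorname{tr}\mathbf C .
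$$
From left to right, they are the Spearman matrix, the best single score, the best weight operator, and a procedure that is told each variable's own score.

### 2.3 Estimation of the number of factors

For a finitely supported probability $\mu$ on $\mathcal G$, let $\mathbf C_\mu=\sum_g\mu_g\,\varphi_g\otimes\varphi_g$. Define
$$
\mathcal E(\mathcal G)=\inf_\mu\|\mathbf C_\mu\|_{\rm HS}^2=\inf_\mu\sum_{g,h}\mu_g\mu_h\langle\varphi_g,\varphi_h\rangle^2,
\qquad s_*(\mathcal G)=\sqrt{c/\mathcal E(\mathcal G)}\in(0,\infty].
$$
When all Fisher informations equal one, $\langle\varphi_g,\varphi_h\rangle^2$ is the Pitman efficiency at $h$ of the rank test designed for $g$.

Choose a countable set of weight operators that is dense, in Hilbert–Schmidt norm, among the positive semidefinite operators with $\|\mathbf Q\|_{\rm HS}=c^{-1/2}$. Such a set exists because polynomials are dense in $\mathcal H$. List as $(\mathbf Q_l,x_l)$, $l\ge1$, all pairs consisting of one of these operators and a rational in $(0,1)$. Set
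$$\widehat K_{\rm HS}=\max_{l\le l_n}N(\mathbf Q_l,x_l).$$

**Theorem 2.4 (Consistency).** *There is a sequence $l_n\to\infty$, not depending on $\mathcal G$, $s$ or $L$, such that for all $\mathcal G$, $L$ and $s>s_*(\mathcal G)$,*
$$\sup_{\Theta_n(\mathcal G,s,L)}\mathbb P(\widehat K_{\rm HS}\ne K)\to0 .$$
*If $\mathcal G$ and $s$ are known, one fixed pair $(\mathbf Q,x)$ suffices.*

### 2.4 Lower bounds

**Definition 2.5.** A *regular mixture* is the density of $\sqrt W\zeta$, where $\zeta\sim\mathcal N(0,1)$ is independent of $W>0$, and $\mathbb E e^{\eta/W}<\infty$ for some $\eta>0$.

The condition restricts only small values of $W$. Normal laws are regular. So are all Student laws, for which $1/W$ is a gamma variable. The logistic law is regular because $\sqrt W/2$ has the Kolmogorov distribution (Andrews and Mallows, 1974), whose distribution function is $O(x^{-1}e^{-\pi^2/(8x^2)})$ at zero.

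**Theorem 2.6 (Lower bounds).** *Let $\mathcal G$ consist of regular mixtures, and let $0<s<s_*(\mathcal G)$.*

**(a)** *Suppose that*
$$(\operatorname{tr}\mathbf C_\mu)^2\le3\|\mathbf C_\mu\|_{\rm HS}^2\quad\text{for all }\mu.\tag{3}$$
*Then for every integer $K_0\ge0$ there is $L$ such that*
$$\liminf_n\ \inf_{\widehat K}\ \sup\ \mathbb P(\widehat K\ne K)>0 .$$
*The infimum is over all functions of the data. The supremum is over the models in $\Theta_n(\mathcal G,s,L)$ with $K\in\{K_0,K_0+1\}$. Consequently $s_{\rm rank}(\mathcal G)=s_*(\mathcal G)$.*

**(b)** *Without (3), there are constants $L,\delta,C>0$, a no-factor model $\mathbb P_0$ and a mixture $\mathbb P_1$ of one-factor models, all from $\Theta_n(\mathcal G,s,L)$, with the following property. For large $n$, every polynomial $\Phi$ of degree at most $\delta n$ in the comparisons $\mathbb 1\{y_{lj}\le y_{ij}\}$ satisfies*
$$|\mathbb E_1\Phi-\mathbb E_0\Phi|\le C\bigl(\sqrt{\operatorname{Var}_0\Phi}+\sqrt{\operatorname{Var}_1\Phi}\bigr).$$

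Part (b) covers polynomials in the ranks, and traces of powers of the Spearman and Kendall matrices, up to degree proportional to $n$.

**Remark 2.7.** Condition (3) holds if $|\mathcal G|\le3$, since $\mathbf C_\mu$ then has rank at most three. It also holds if the Spearman efficiency
$$\operatorname{eff}(g)=\langle\omega,\varphi_g\rangle^2/I(g)$$
is at least $1/\sqrt3$ on $\mathcal G$. In that case $\|\mathbf C_\mu\|_{\rm HS}\ge\langle\omega,\mathbf C_\mu\omega\rangle\ge\operatorname{tr}\mathbf C_\mu/\sqrt3$.

## 3 Examples

The first example settles how far the Spearman threshold can be improved for the usual error laws.

**Corollary 3.1.** *Let $\mathcal G$ be any family of rescaled normal, logistic and Student $t_\nu$ densities with $\nu\ge1$ and bounded Fisher information. Then*
$$s_{\rm rank}(\mathcal G)=s_*(\mathcal G)\le s_{\rm Sp}(\mathcal G)\le\tfrac53\,s_*(\mathcal G).$$

For a single law, $s_*=\sqrt c/I(g)$, which is the known threshold of transformed PCA (Jung et al., 2021).

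Now take two distinct regular mixtures $g,h$ with unit Fisher information, and put $\rho=|\langle\varphi_g,\varphi_h\rangle|$. The identity $g(G^{-1}(u))=-\int_0^u\varphi_g$ shows that the score determines a symmetric density. It also rules out $\varphi_h=-\varphi_g$. Thus $\rho<1$, and Theorem 2.6(a) gives
$$
\sqrt c\ <\ s_{\rm rank}(\{g,h\})=\sqrt{\frac{2c}{1+\rho^2}}\ <\ \frac{2\sqrt c}{1+\rho}.\tag{4}
$$
Every unit vector $a$ has $\langle a,\varphi_g\rangle^2+\langle a,\varphi_h\rangle^2\le1+\rho$. The last term in (4) is therefore a lower bound for the threshold of any rank score matrix with $m=1$. So even with two error laws, replacing Spearman's score by a better one cannot reach the optimum.

The second example shows how the loss grows with the number of laws. Let $\mathfrak G_d$ be the collection of families of $d$ regular mixtures with unit Fisher information.

**Theorem 3.2 (The price of ranking).**

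**(a)** *Every $\mathcal G\in\mathfrak G_d$ has $s_{\rm raw}(\mathcal G)=\sqrt c$. If $d\ge2$, then $s_{\rm rank}(\mathcal G)>\sqrt c$.*

**(b)** *For every $d$, $\sup_{\mathfrak G_d}s_*=\sqrt{cd}$. For $d\le3$, also $\sup_{\mathfrak G_d}s_{\rm rank}=\sqrt{cd}$.*

**(c)** *As $d\to\infty$ with $c$ fixed,*
$$\sup_{\mathcal G\in\mathfrak G_d}s_{\rm rank}(\mathcal G)=(2+o(1))\,c\log d .$$

**(d)** *For the family of all standard Student densities $t_\nu$, $\nu>0$, we have $s_{\rm rank}=\infty$.*

By (d), if each variable has Student errors with its own unrestricted degrees of freedom, no fixed strength allows the factors to be counted from ranks. The factors in this construction are Gaussian.

## 4 Discussions

For the families in Corollary 3.1, the Spearman threshold is within a factor $5/3$ of the best rank-based threshold, and it is optimal for logistic errors. Outside these families the loss can be unbounded, and it affects every rank-based method.

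Parts (b) and (c) of Theorem 3.2 show that condition (3) cannot simply be dropped. For nearly orthogonal scores, exhaustive search succeeds at strength about $2c\log d$, while the polynomials of Theorem 2.6(b) fail up to about $\sqrt{cd}$. This is evidence of a computational gap, but it is not a proof of hardness for all efficient algorithms.

Three limitations remain. We do not have a formula for $s_{\rm rank}$ for a general family that violates (3). The sequence $l_n$ comes from a diagonal argument and is not explicit. Finally, Assumption 3 excludes the $t_2$ and Cauchy *factors* simulated by Qiu, Li and Yao, although $t_2$ and Cauchy *errors* are covered.

## 5 Proofs of the main results

### 5.1 Some technical lemmas

We prove uniform statements along an arbitrary sequence of models, and may take $K$ constant by passing to subsequences. Let $\mathbf F$ have rows $\mathbf f_i^\top$, and put $\varepsilon_n=(\log n)^{-3}$. Assumption 3 gives $\mathbf F^\top\mathbf P\mathbf F/n=\mathbf I_K+o_P(1)$ and, w.h.p.,
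$$\|\mathbf F\|_{\rm HS}^2\le Cn,\qquad\max_i\|\mathbf f_i\|\le\varepsilon_n\sqrt n.\tag{5}$$
The variables $u_{ij}=G_j(e_{ij})$ are i.i.d. uniform. We use the standard fact that an $n\times p$ matrix with independent, centered, uniformly bounded entries has norm at most $C\sqrt n$ w.h.p.

**Lemma 5.1 (Linearization).** *For a fixed polynomial $a\in\mathcal H$, let $\mathbf D_a=\operatorname{diag}(\langle a,\varphi_{g_j}\rangle)$. Then*
$$\bigl\|\mathbf P\,(a(r_{ij}/n))-\mathbf P\,(a(u_{ij}))-\mathbf P\mathbf F\mathbf B^\top\mathbf D_a\bigr\|=o_P(\sqrt n).$$

*Proof.* Condition on $\mathbf F$ satisfying (5), and put $t_{ij}=\mathbf b_j^\top\mathbf f_i$. Then $|t_{ij}|\le C\varepsilon_n$ and $\sum_it_{ij}^2\le C$. Fix $j$ and suppress it. Let $r_i^0$ be the rank of $e_i$, and set
$$\delta_i=\frac{r_i-r_i^0}n=\frac1n\sum_{l\ne i}\bigl[\mathbb 1\{e_l\le e_i+t_i-t_l\}-\mathbb 1\{e_l\le e_i\}\bigr].$$
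Given $e_i$, the summands are independent and bounded. By (2), each has variance $O(\varepsilon_n)$ and mean $g(e_i)(t_i-t_l)+O(\varepsilon_n^{1/2}|t_i-t_l|)$. Writing $\bar t$ for the average of the $t_i$, we obtain
$$\mathbb E\{\delta_i-g(e_i)(t_i-\bar t)\}^2\le C\varepsilon_n(t_i^2+n^{-1}),\qquad\mathbb E\delta_i^4\le C(t_i^4+n^{-2}).$$
Similarly, $\mathbb E(r_i^0/n-u_i)^4\le Cn^{-2}$. Taylor's formula gives
$$a(r_i/n)-a(r_i^0/n)=a'(u_i)\delta_i+O\{\delta_i^2+(r_i^0/n-u_i)^2\}.$$
Summing these bounds over $i$ and $j$ shows that, up to a matrix with Hilbert–Schmidt norm $o_P(\sqrt n)$,
$$\bigl(a(r_{ij}/n)-a(r^0_{ij}/n)\bigr)=\bigl(a'(u_{ij})g_j(e_{ij})(t_{ij}-\bar t_j)\bigr).$$
The right side equals
$$\mathbf P\mathbf F\mathbf B^\top\mathbf D_a+\sum_{k\le K}\operatorname{diag}((\mathbf P\mathbf F)_{\cdot k})\,\boldsymbol\Xi\,\operatorname{diag}(\mathbf B_{\cdot k}),$$
where $\Xi_{ij}=a'(u_{ij})g_j(e_{ij})-\langle a,\varphi_{g_j}\rangle$. These entries are independent, and they are centered and bounded by (2). So the sum over $k$ has norm $O_P(\varepsilon_n\sqrt n)$.

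It remains to bound $\boldsymbol\Delta=\mathbf P\,(a(r^0_{ij}/n)-a(u_{ij}))$. Its columns $\boldsymbol\Delta_j$ are i.i.d., with $\mathbb E\|\boldsymbol\Delta_j\|^4\le C$. Each has exchangeable coordinates that sum to zero, so $\mathbb E\boldsymbol\Delta_j\boldsymbol\Delta_j^\top=\mathbb E\|\boldsymbol\Delta_j\|^2\,\mathbf P/(n-1)$. Therefore
$$\mathbb E\|\boldsymbol\Delta\|^4\le\sum_{j,l}\mathbb E\langle\boldsymbol\Delta_j,\boldsymbol\Delta_l\rangle^2\le Cp+Cp^2/n=O(n).\qquad\square$$

Fix an $(n-1)\times n$ matrix $\mathbf O$ with $\mathbf O\mathbf O^\top=\mathbf I$ and $\mathbf O^\top\mathbf O=\mathbf P$. The *dilation* of a matrix $\mathbf X$ is $\left(\begin{smallmatrix}0&\mathbf X\\\mathbf X^\top&0\end{smallmatrix}\right)$.

**Lemma 5.2 (Noise resolvent).** *Let $\xi_{ij}\in\mathbb R^m$ be independent and uniformly bounded, with mean zero and identity covariance. Put $\mathbf Z_k=(\xi_{ij,k})_{n\times p}$, and let $\mathbf H$ be the dilation of*
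$$\mathbf X=n^{-1/2}\,\mathbf O\,[\sqrt{w_1}\mathbf Z_1,\dots,\sqrt{w_m}\mathbf Z_m].$$
*Then $\|\mathbf H\|\le\sqrt{\lambda_+}+o_P(1)$. For $x\in(0,1)$, $z=\sqrt{\Lambda(x)}$ and deterministic unit vectors $\mathbf u,\mathbf v$, we have $\mathbf u^\top\{(z-\mathbf H)^{-1}-\boldsymbol\Sigma(z)\}\mathbf v=o_P(1)$, where*
$$\boldsymbol\Sigma(z)=\operatorname{diag}\Bigl(zx\,\mathbf I_{n-1},\frac{\mathbf I_p}{z(1-w_1x)},\dots,\frac{\mathbf I_p}{z(1-w_mx)}\Bigr).$$

*Proof.* **Gaussian entries.** First replace the $\xi_{ij}$ by standard Gaussian vectors, so that $\mathbf X$ has independent entries. The limiting spectral law $F$ of $\mathbf X\mathbf X^\top$ is a generalized Marčenko–Pastur law, whose Stieltjes transform has inverse $y\mapsto\Lambda(-y)$ (Silverstein, 1995). Since $\Lambda'<0$ on $(0,1)$, Silverstein and Choi (1995) give $F((\lambda_+,\infty))=0$ and $\int(\Lambda(x)-t)^{-1}dF(t)=x$. By Bai and Silverstein (1998), each compact subinterval of $(\lambda_+,\infty)$ contains no eigenvalue w.h.p. Since $\|\mathbf X\|\le C$ w.h.p., the norm bound follows. Also $n^{-1}\operatorname{tr}(z^2-\mathbf X\mathbf X^\top)^{-1}\to x$.

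The upper left block of the resolvent is $z(z^2-\mathbf X\mathbf X^\top)^{-1}$. Its law is orthogonally invariant, so its quadratic forms concentrate at $zx$. The off-diagonal block sends a fixed unit vector to a rotation-invariant vector of bounded norm, so its bilinear forms tend to zero.

For the lower right block, rotate within each of the $m$ groups of columns. A given vector is then supported on a set $J$ containing one column from each group. Write $\mathbf X=[\mathbf X_J,\mathbf X_0]$. The Schur complement formula gives
$$\bigl[z(z^2-\mathbf X^\top\mathbf X)^{-1}\bigr]_{JJ}=z^{-1}\bigl\{\mathbf I_m-\mathbf X_J^\top(z^2-\mathbf X_0\mathbf X_0^\top)^{-1}\mathbf X_J\bigr\}^{-1}.$$
As $\mathbf X_J$ is independent of $\mathbf X_0$, the matrix in braces tends to $\operatorname{diag}(1-w_kx)$. This proves the Gaussian case.

**Bounded entries.** We use the edge universality bound of Brailovskaya and van Handel (2024; Corollary 2.6 of arXiv:2201.05142). Let $\mathbf Y$ be a deterministic symmetric $N\times N$ matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Let $\mathbf Y^G$ be Gaussian with the same mean and covariance. Then
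$$\mathbb P\bigl\{|\lambda_1(\mathbf Y)-\lambda_1(\mathbf Y^G)|>C(\sigma_*y^{1/2}+R^{1/3}\sigma^{2/3}y^{2/3}+Ry)\bigr\}\le Ne^{-y}.$$
Here $\sigma^2=\|\mathbb E(\mathbf Y-\mathbb E\mathbf Y)^2\|$, and $\sigma_*^2$ is the supremum of $\operatorname{Var}(\mathbf u^\top\mathbf Y\mathbf v)$ over unit vectors.

For $\mathbf Y=\mathbf H+t\mathbf u\mathbf u^\top$ we have $\sigma=O(1)$ and $\sigma_*,R=O(n^{-1/2})$. Taking $y=2\log N$ shows that the two largest eigenvalues differ by $o_P(1)$. The case $t=0$ gives the norm bound.

For $t>0$ and $z>\lambda_1(\mathbf H)$,
$$\lambda_1(\mathbf H+t\mathbf u\mathbf u^\top)<z\iff t\,\mathbf u^\top(z-\mathbf H)^{-1}\mathbf u<1.$$
Put $h(z)=\mathbf u^\top\boldsymbol\Sigma(z)\mathbf u$, and take $1/t=h(z-\varepsilon)+\varepsilon$ with $\varepsilon$ small. The Gaussian eigenvalue is then below $z-\varepsilon$ w.h.p. Hence $\mathbf u^\top(z-\mathbf H)^{-1}\mathbf u<h(z-\varepsilon)+\varepsilon$ w.h.p. Taking $1/t=h(z+\varepsilon)-\varepsilon$ gives the corresponding lower bound. The functions $h$ are equicontinuous, so letting $\varepsilon\downarrow0$ and polarizing completes the proof. $\square$

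Let $\ell^g_t(u)=g(G^{-1}(u)-t)/g(G^{-1}(u))$. This is the density of $G(t+e)$ when $e\sim g$.

**Lemma 5.3 (Likelihood expansion).** *For regular mixtures $g,h$ and fixed $\varepsilon\in(0,1)$, as $t,t'\to0$,*
$$\langle\ell^g_t-1,\ell^h_{t'}-1\rangle=tt'\langle\varphi_g,\varphi_h\rangle+O(t^4+t'^4),\tag{6}$$
$$\int_0^1(\ell^g_t)^{1+\varepsilon}=1+\tfrac12\varepsilon(1+\varepsilon)I(g)t^2+o(t^2).\tag{7}$$

*Proof.* With $e=\sqrt W\zeta$,
$$\ell^g_t(G(e))=\mathbb E\bigl[\exp\{t\zeta/\sqrt W-t^2/(2W)\}\mid e\bigr].$$
The coefficient of $t^k$ in the exponential is $W^{-k/2}\mathrm{He}_k(\zeta)/k!$, where $\mathrm{He}_k$ is the Hermite polynomial. Its squared $L^2$ norm is $\mathbb EW^{-k}/k!\le\eta^{-k}\mathbb Ee^{\eta/W}$. So for small $t$ we have $\ell^g_t=1+\sum_{k\ge1}t^k\chi_k$ in $L^2$, with $\|\chi_k\|\le C^k$ and $\chi_1=\varphi_g$. By symmetry, $\chi_k(1-u)=(-1)^k\chi_k(u)$. The terms of total degree three in the inner product therefore vanish, which proves (6).

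For (7), the function $\{(1+y)^{1+\varepsilon}-1-(1+\varepsilon)y\}/y^2$ is bounded and continuous on $[-1,\infty)$, with value $\varepsilon(1+\varepsilon)/2$ at zero. Apply it at $y=\ell_t^g-1$, and use $\int\ell_t^g=1$ and $(\ell^g_t-1)/t\to\varphi_g$ in $L^2$. $\square$

### 5.2 Proof of Theorem 2.2

Let $\mathbf U=\mathbf O\mathbf F/\sqrt n$. Let $\mathbf V$ be the $mp\times K$ matrix obtained by stacking the blocks $\sqrt{w_k}\mathbf D_{a_k}\mathbf B$. Then $\mathbf U^\top\mathbf U=\mathbf I_K+o_P(1)$ and $\|\mathbf V\|\le C$. By Lemma 5.1,
$$n^{-1/2}\mathbf O\,[\sqrt{w_1}\mathbf A_1,\dots,\sqrt{w_m}\mathbf A_m]=\mathbf X+\mathbf U\mathbf V^\top+o_P(1),\tag{8}$$
where $\mathbf X$ is as in Lemma 5.2 with $\xi_{ij}=(a_k(u_{ij}))_{k\le m}$. In particular, $\mathbf X$ is independent of $\mathbf U$.

The count $N(\mathbf Q,x)$ is the number of eigenvalues above $z=\sqrt{\Lambda(x)}$ of the dilation of (8). Write this dilation as $\widetilde{\mathbf H}+\mathbf W\mathbf J\mathbf W^\top$, where $\widetilde{\mathbf H}=\mathbf H+o_P(1)$, $\mathbf W=\operatorname{diag}(\mathbf U,\mathbf V)$, and $\mathbf J$ is the dilation of $\mathbf I_K$.

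The matrix $\mathbf R=(z-\widetilde{\mathbf H})^{-1}$ is bounded and positive definite w.h.p. By Sylvester's law of inertia, $N(\mathbf Q,x)$ is the number of eigenvalues above one of $\mathbf R^{1/2}\mathbf W\mathbf J\mathbf W^\top\mathbf R^{1/2}$. This matrix has the same nonzero eigenvalues as $\mathbf S^{1/2}\mathbf J\mathbf S^{1/2}$, where $\mathbf S=\mathbf W^\top\mathbf R\mathbf W$. Lemma 5.2, applied conditionally on $\mathbf F$, gives
$$\mathbf S=\operatorname{diag}\bigl(zx\,\mathbf I_K,\ (zx)^{-1}\boldsymbol\Gamma_n(x)\bigr)+o_P(1).$$
The eigenvalues of $\mathbf S^{1/2}\mathbf J\mathbf S^{1/2}$ are thus $\pm\lambda_i(\boldsymbol\Gamma_n(x))^{1/2}+o_P(1)$ for $i\le K$. $\square$

### 5.3 Proof of Theorem 2.4

Let $\mathcal G_l$ contain all positive, absolutely continuous densities with $I(g)\le l$. By Theorem 2.2 there are integers $n_1<n_2<\cdots$ such that, for $n\ge n_l$,
$$\sup_{\Theta_n(\mathcal G_l,0,l)}\mathbb P\Bigl\{\max_{k\le l}N(\mathbf Q_k,x_k)>K\Bigr\}\le1/l .$$
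Take $l_n=\max\{l:n_l\le n\}$. Then $\widehat K_{\rm HS}\le K$ w.h.p., uniformly on each fixed class.

Now let $s>s_*$, so that $\mathcal E>0$. Let $\mathbf C_*$ be the point of least Hilbert–Schmidt norm in the closed convex hull of $\{\varphi_g\otimes\varphi_g:g\in\mathcal G\}$. The projection inequality gives
$$\langle\varphi_g,\mathbf C_*\varphi_g\rangle\ge\|\mathbf C_*\|_{\rm HS}^2=\mathcal E\qquad(g\in\mathcal G).$$
Thus $\mathbf Q_*=\mathbf C_*/\sqrt{c\mathcal E}$ has Hilbert–Schmidt norm $c^{-1/2}$, and $\langle\varphi_g,\mathbf Q_*\varphi_g\rangle\ge1/s_*$ on $\mathcal G$.

Since $\sup_gI(g)<\infty$, we can choose a listed $\mathbf Q$ near $\mathbf Q_*$, then a rational $x$ near one, and $\eta>0$, so that
$$s\sum_kq_k(x)\langle a_k,\varphi_g\rangle^2\ge1+2\eta\qquad(g\in\mathcal G).$$
Then $\boldsymbol\Gamma_n(x)\succeq(1+2\eta)\mathbf I_K$ throughout $\Theta_n(\mathcal G,s,L)$. Theorem 2.2 gives $N(\mathbf Q,x)=K$ w.h.p., and this pair is eventually among the first $l_n$. $\square$

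### 5.4 Proof of Theorem 2.6

**The prior.** Choose $s'>s$ and $\mu$ so that $\mathbf C=s'\mathbf C_\mu$ satisfies $\sigma^2:=\|\mathbf C\|_{\rm HS}^2<c$. Put $\tau=\operatorname{tr}\mathbf C$. Independently for each $j$, draw $g_j=g$ with probability $s'\mu_gI(g)/\tau$. With an independent uniform sign, set
$$b_j=\pm\sqrt{\tau/\{pI(g_j)\}},\qquad T_j=G_j,\qquad v_j=\sqrt p\,b_j\varphi_{g_j}.\tag{9}$$
Then $\|v_j\|^2=\tau$ and $\mathbb E\,v_j\otimes v_j=\mathbf C$, and $\sum_jb_j^2\to s'$ in probability.

Let the vector of factor values be $\mathbf f\sim\mathcal N(0,\mathbf I_n)$. Let $\mathbb P_1$ be the law of the data, with the prior conditioned on $\sum_jb_j^2\ge s$. For large $L$, this is a mixture of one-factor models in $\Theta_n(\mathcal G,s,L)$. Let $\mathbb P_0$ be uniform on $(0,1)^{n\times p}$. This is the law of a no-factor model with $T_j=G_j$.

Let $\widetilde{\mathbb P}_1$ be obtained from $\mathbb P_1$ by also conditioning on
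$$\mathcal A=\Bigl\{\bigl|\|\mathbf f\|^2-n\bigr|\le n^{3/4},\ \sum_if_i^4\le4n\Bigr\}.$$
Both conditioning events have probability tending to one. In upper bounds for expectations of nonnegative quantities, either can be removed at the cost of a constant factor. The likelihood ratio of $\widetilde{\mathbb P}_1$ to $\mathbb P_0$ is
$$\mathcal L=\mathbb E\prod_{i,j}\ell_{ij},\qquad\ell_{ij}=\ell^{g_j}_{b_jf_i}(y_{ij}),$$
where the expectation is over the conditioned prior and factor.

Mark an independent copy of these parameters by primes. Put $\kappa_{ij}=\langle\ell_{ij}-1,\ell'_{ij}-1\rangle\ge-1$. On $\mathcal A$ we have $\max|b_jf_i|=O(n^{-1/4})$ and $\sum_i(b_jf_i)^4=O(1/n)$. So (6) yields
$$R:=\sum_{i,j}\kappa_{ij}=S\langle\mathbf f,\mathbf f'\rangle+O(1),\qquad S=\frac1p\sum_jX_j,\quad X_j=\langle v_j,v_j'\rangle.\tag{10}$$
Before conditioning, the $X_j$ are i.i.d. and symmetric, with $|X_j|\le\tau$ and $\mathbb EX_j^2=\sigma^2$. Let $n_+=n+n^{3/4}$. Gaussian integration in $\mathbf f'$ gives
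$$\mathbb E(e^{|R|}\mid S)\le Ce^{n_+S^2/2}.\tag{11}$$

**Part (a).** By (3), $\tau^2\le3\sigma^2$. Hence
$$\mathbb EX_j^{2k}\le3^{k-1}\sigma^{2k}\le(2k-1)!!\,\sigma^{2k},$$
and so $\mathbb Ee^{tS}\le e^{t^2\sigma^2/(2p)}$. With an independent $\zeta\sim\mathcal N(0,1)$,
$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{i,j}(1+\kappa_{ij})\le\mathbb Ee^R\le C\,\mathbb Ee^{\sqrt{n_+}\zeta S}\le C(1-n_+\sigma^2/p)^{-1/2}.$$
This is bounded because $\sigma^2<c$. By Cauchy–Schwarz, uniformly over events $E$,
$$\mathbb P_1(E)\le C\,\mathbb P_0(E)^{1/2}+o(1).\tag{12}$$
If an estimator has maximal error $\alpha$, taking $E=\{\widehat K=1\}$ gives $1-\alpha\le C\sqrt\alpha+o(1)$. This proves the claim for $K_0=0$.

For $K_0\ge1$, choose $\varepsilon>0$ with $c(1-K_0\varepsilon)>\sigma^2$. Reserve $K_0$ disjoint groups of $\lfloor\varepsilon p\rfloor$ variables. Give each group its own independent Gaussian factor, with all loadings equal to $(s/\lfloor\varepsilon p\rfloor)^{1/2}$. Apply the construction above to the remaining variables. The reserved variables are independent of the rest and have the same law under both hypotheses, so (12) persists. Assumptions 3 and 4 hold for large $L$. Together with Theorem 2.4, this gives $s_{\rm rank}=s_*$.

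**Part (b).** We first repeat the argument of Kunisky (2024, Theorem 3.5), allowing the noise law to be latent. The Hoeffding decomposition of $\mathcal L$ under $\mathbb P_0$ is
$$\mathcal L=\sum_{J\subseteq[n]\times[p]}\mathbb E\prod_{(i,j)\in J}(\ell_{ij}-1).$$
The statistic $\Phi$ is a sum of functions of at most $D=2\delta n$ entries, so it is orthogonal to the terms with $|J|>D$. Therefore
$$|\widetilde{\mathbb E}_1\Phi-\mathbb E_0\Phi|^2\le\operatorname{Var}_0(\Phi)\sum_{|J|\le D}\mathbb E\prod_{(i,j)\in J}\kappa_{ij}\le\operatorname{Var}_0(\Phi)\ \mathbb E\sum_{k\le D}\frac{|R|^k}{k!}.$$
For the second inequality, expand $R^k$. Each monomial in the $\kappa_{ij}$ is an inner product of two i.i.d. random tensors, so it has nonnegative expectation.

Choose $\eta>0$ with $\sigma^2+\tau\eta/3<c$. For $t\le\eta$, Bernstein's inequality gives
$$\mathbb P(|S|>t)\le C\exp\Bigl\{-\frac{pt^2}{2(\sigma^2+\tau\eta/3)}\Bigr\}.$$
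Integrating this tail against (11) shows that $\mathbb E(e^{|R|};|S|\le\eta)\le C$.

The event $|S|>\eta$ has probability at most $Ce^{-c_1n}$ for some $c_1>0$. By (10), $|R|\le C_1n$ always. For small $\delta$,
$$\sum_{k\le D}\frac{(C_1n)^k}{k!}\le\Bigl(\frac{eC_1}{2\delta}\Bigr)^{2\delta n}\le e^{c_1n}.$$
Thus $|\widetilde{\mathbb E}_1\Phi-\mathbb E_0\Phi|^2\le C\operatorname{Var}_0\Phi$. Finally, $|\widetilde{\mathbb E}_1\Phi-\mathbb E_1\Phi|^2\le\operatorname{Var}_1(\Phi)/\mathbb P(\mathcal A)$. $\square$

### 5.5 Proof of Corollary 3.1

We show that $\operatorname{eff}(g)\ge3/5$. The efficiency is scale invariant. It equals $1$ for the logistic law and $3/\pi$ for the normal law. For $t_\nu$,
$$I(g)=\frac{\nu+1}{\nu+3},\qquad\int g^2=\frac1{\sqrt{\nu\pi}}\frac{\Gamma(\nu+\frac12)}{\Gamma(\nu+1)}\Bigl\{\frac\nu2\,\frac{\Gamma(\frac\nu2+\frac12)}{\Gamma(\frac\nu2+1)}\Bigr\}^2 .$$
The function $\Gamma(x+1)^2/\Gamma(x+\frac12)^2-x$ is decreasing for $x\ge0$ (Watson, 1959). At $x=\frac12$ it equals $\pi/4-1/2<2/7$. So for $\nu\ge1$,
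$$\operatorname{eff}(t_\nu)\ge\frac3\pi\,\frac{\nu^3(\nu+3)}{(\nu+1)(\nu+\frac27)(\nu+\frac47)^2}\ge\frac3\pi\,\frac{\nu+3}{\nu+5.35}\ge\frac{12}{6.35\,\pi}>\frac35 .$$
The second inequality holds because the denominator is a monic quartic whose other coefficients are positive and sum to less than $5.35$.

Since $3/5>1/\sqrt3$, Remark 2.7 and Theorem 2.6(a) give $s_{\rm rank}=s_*$. The remaining inequalities follow from
$$\inf_g\langle\omega,\varphi_g\rangle^2\le\sqrt{\mathcal E}\le\inf_gI(g)\le\tfrac53\inf_g\langle\omega,\varphi_g\rangle^2.\qquad\square$$

### 5.6 Proof of Theorem 3.2

**Nearly orthogonal scores, and part (b).** The standard $t_\nu$ density has Fisher information in $[\frac13,1]$. Its maximum is $\Gamma(\frac{\nu+1}2)/\{\sqrt{\nu\pi}\,\Gamma(\frac\nu2)\}$, which tends to zero as $\nu\downarrow0$. By (2) and the density of polynomials, its normalized score tends weakly to zero in $\mathcal H$. Choosing $\nu_1,\dots,\nu_d$ successively, we can make all pairwise inner products of the normalized scores as small as we wish.

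After rescaling, these laws form families in $\mathfrak G_d$ with $\mathcal E$ arbitrarily close to $1/d$. Every family in $\mathfrak G_d$ has $\mathcal E\ge\inf_\mu\sum_g\mu_g^2=1/d$. This proves the first claim of (b). The second follows from Theorem 2.6(a) and Remark 2.7.

**Labelled score matrices.** Let $\mathcal G=\{g^{(1)},\dots,g^{(d)}\}\in\mathfrak G_d$ and $\varepsilon\in(0,\frac14)$. Choose unit-norm polynomials $a_k\in\mathcal H$ with $\langle a_k,\varphi_{g^{(k)}}\rangle\ge1-\varepsilon$. For a labelling $\beta\in[d]^p$, put
$$\mathbf A^\beta=\mathbf P\,(a_{\beta_j}(r_{ij}/n)),\qquad\mathbf Z^\beta=(a_{\beta_j}(u_{ij})),\qquad\mathbf D^\beta=\operatorname{diag}(\langle a_{\beta_j},\varphi_{g_j}\rangle).$$
Then
$$\max_\beta\|\mathbf A^\beta-\mathbf P\mathbf Z^\beta-\mathbf P\mathbf F\mathbf B^\top\mathbf D^\beta\|=o_P(\sqrt n).\tag{13}$$
Indeed, each matrix in (13) is a column submatrix of the concatenation of the $d$ error matrices from Lemma 5.1. In the same way, $\max_\beta\|\mathbf Z^\beta\|\le C\sqrt n$ w.h.p.

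**Part (a).** The strict inequality follows from (4). For $s_{\rm raw}\ge\sqrt c$, use the prior of Section 5.4 with a single law $g$. All links are then the same known bijection $G$, so (12) also holds with identity links.

For the reverse inequality, we recover the labels from the raw data. Let $\widehat G_j$ be the empirical distribution function of column $j$. By (2), (5) and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\max_j\sup_x|\widehat G_j(\psi_jx)-G_j(x)|=o_P(1).$$
For distinct members of $\mathcal G$ with distribution functions $G$ and $H$, the function $\psi\mapsto\sup_x|G(\psi x)-H(x)|$ is continuous and tends to $\frac12$ at $0$ and at $\infty$. It never vanishes, since equal Fisher informations would force $\psi=1$. It is therefore bounded away from zero. Minimizing $\inf_\psi\sup_x|\widehat G_j(\psi x)-G(x)|$ over $\mathcal G$ thus recovers all labels w.h.p.

For the true labelling $\beta$, the entries of $\mathbf Z^\beta$ satisfy Lemma 5.2 with $m=1$ and $q_1=c^{-1/2}$. By (13), the proof of Theorem 2.2 applies to $w_1\mathbf A^\beta\mathbf A^{\beta\top}/n$, with
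$$\boldsymbol\Gamma_n(x)=q_1(x)\mathbf B^\top(\mathbf D^\beta)^2\mathbf B\succeq q_1(x)(1-\varepsilon)^2s\,\mathbf I_K .$$
If $s>\sqrt c$, taking $\varepsilon$ small and $x$ near one gives a consistent estimator.

**Upper bound in (c).** For $h\ge1$, let $\mathcal U(h)$ be the set of vectors in the unit ball of $\mathbb R^n$ with $\|\mathbf u\|_\infty\le h/\log^2n$. Let $\mathcal V(h)$ be the set of vectors in the unit ball of $\mathbb R^p$ with $\|\mathbf v\|_\infty\le h\log n/\sqrt n$. Define
$$M(h)=n^{-1/2}\max_\beta\ \sup_{\mathbf u\in\mathcal U(h),\,\mathbf v\in\mathcal V(h)}\mathbf u^\top\mathbf Z^\beta\mathbf v,\qquad y_0=\{2c\log d+2(1+c)\log(3/\varepsilon)\}^{1/2}.$$
For fixed $h$, each $\mathbf u^\top\mathbf Z^\beta\mathbf v$ is a sum of independent centered terms of size $o(n^{-1/2})$, with total variance at most one. By Bernstein's inequality, it exceeds $y\sqrt n$ with probability at most $\exp\{-ny^2/(2+o(1))\}$.

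Take $\varepsilon$-nets inside $\mathcal U(h)$ and $\mathcal V(h)$, of sizes at most $(3/\varepsilon)^n$ and $(3/\varepsilon)^p$. By a union bound, the normalized maximum over the nets and the $d^p$ labellings is at most $y_0+o_P(1)$. The approximation errors lie in $\varepsilon\,\mathcal U(2h/\varepsilon)$ and $\varepsilon\,\mathcal V(2h/\varepsilon)$. Hence
$$M(h)\le y_0+2\varepsilon M(2h/\varepsilon)+o_P(1).$$
Since $\sup_hM(h)\le C$ w.h.p., iterating a large fixed number of times gives $M(1)\le y_1+o_P(1)$, where $y_1=y_0/(1-2\varepsilon)$.

Call $k\ge1$ *accepted* if there are a labelling $\beta$ and $k$-dimensional subspaces $U\subseteq\mathbf 1^\perp$ and $V\subseteq\mathbb R^p$, whose unit vectors lie in $\mathcal U(1)$ and $\mathcal V(1)$ respectively, such that
$$\min_{\mathbf u\in U,\ \|\mathbf u\|=1}\ \max_{\mathbf v\in V,\ \|\mathbf v\|=1}\mathbf u^\top\mathbf A^\beta\mathbf v>(y_1+\varepsilon)\sqrt n.\tag{14}$$
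Estimate $K$ by the largest accepted value, or by zero if there is none.

If $k>K$, then $U$ contains a unit vector orthogonal to the columns of $\mathbf F$. By (13) and the bound on $M(1)$, no such $k$ is accepted w.h.p.

For $k=K\ge1$, take the true $\beta$, and let $U$ and $V$ be the column spaces of $\mathbf P\mathbf F$ and $\mathbf D^\beta\mathbf B$. They are admissible w.h.p. by (5) and Assumption 4. They have bounded dimension and are independent of $\mathbf Z^\beta$, so the noise contributes only $O_P(1)$ to (14). The signal contributes at least $(1-\varepsilon-o_P(1))\sqrt{sn}$. Hence
$$s_{\rm rank}(\mathcal G)\le\Bigl(\frac{y_1+\varepsilon}{1-\varepsilon}\Bigr)^2\qquad\text{for all }\mathcal G\in\mathfrak G_d .$$
Letting $d\to\infty$ and then $\varepsilon\downarrow0$ gives the upper bound.

**Lower bound in (c), and part (d).** Fix $\varepsilon\in(0,1)$ and a large $d$. Choose $d$ Student laws whose normalized scores have pairwise inner products at most $1/d$ in absolute value. Scale them to unit Fisher information for (c), and keep their standard scale for (d). In both cases $I(g)\le1$.

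Draw each $g_j$ uniformly from these laws, and use (9) with
$$\tau=2(1-\varepsilon)c\log d .$$
Then $\sum_jb_j^2\ge\tau$ always. It suffices to prove (12) for this prior whenever $d$ is large. That gives $s_{\rm rank}\ge\tau$, and hence both claims.

Fix $\mathbf f\in\mathcal A$. Let $\theta$ range over the $2d$ choices of law and sign, and let $v_\theta$ be the corresponding vector in (9). Let $\ell_{\mathbf f,\theta}$ be the likelihood ratio of one column, and let $\ell_{\mathbf f}$ be its average over $\theta$. Let $\mathcal L_{\mathbf f}$ be the product of $\ell_{\mathbf f}$ over the $p$ columns. Lemma 5.3 gives, uniformly over $\mathbf f,\mathbf f'\in\mathcal A$,
$$\mathbb E_0\,\ell_{\mathbf f,\theta}\ell_{\mathbf f',\theta'}\le\exp\{p^{-1}\langle\mathbf f,\mathbf f'\rangle\langle v_\theta,v_{\theta'}\rangle+C/n\},\tag{15}$$
$$\mathbb E_0\,\ell_{\mathbf f,\theta}^{1+\varepsilon}\to\exp\{\varepsilon(1+\varepsilon)\tau/(2c)\}=d^{\,\varepsilon-\varepsilon^3}.$$

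For $\theta'\ne\theta$ we have $\langle v_\theta,v_{\theta'}\rangle\le\tau/d$. Subadditivity of $y\mapsto y^\varepsilon$ and Jensen's inequality yield
$$\begin{aligned}
\mathbb E_0\,\ell_{\mathbf f}^{1+\varepsilon}
&\le\frac1{2d}\sum_\theta\Bigl[(2d)^{-\varepsilon}\mathbb E_0\,\ell_{\mathbf f,\theta}^{1+\varepsilon}+\Bigl\{\frac1{2d}\sum_{\theta'\ne\theta}\mathbb E_0\,\ell_{\mathbf f,\theta}\ell_{\mathbf f,\theta'}\Bigr\}^\varepsilon\Bigr]\\
&\le d^{-\varepsilon^3}+e^{\varepsilon\tau/(cd)}+o(1).
\end{aligned}$$
For large $d$, and then large $n$, this is at most $e^{\varepsilon/(128c)}$. By Markov's inequality,
$$\mathbb P_1(\mathcal L_{\mathbf f}>e^{n/64}\mid\mathbf f)\le\exp\{-\varepsilon n/64+\varepsilon p/(128c)\}\to0 .$$
Therefore the truncated ratio
$$\overline{\mathcal L}=\mathbb E_{\mathbf f}\bigl[\mathcal L_{\mathbf f}\,\mathbb 1\{\mathcal L_{\mathbf f}\le e^{n/64}\}\mid\mathcal A\bigr]$$
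satisfies $\mathbb P_1(E)\le\mathbb E_0(\overline{\mathcal L}\,\mathbb 1_E)+o(1)$, uniformly in $E$. It remains to show that $\mathbb E_0\overline{\mathcal L}^{\,2}\le C$.

We split this second moment according to the overlap of two factor vectors. Pairs with $|\langle\mathbf f,\mathbf f'\rangle|>n/4$ have probability at most $Ce^{-n^2/(32n_+)}$. By the truncation, each such pair contributes at most $e^{n/64}$. Their total contribution tends to zero.

For the other pairs, put $y=\langle\mathbf f,\mathbf f'\rangle/p$. Then $|y|\tau\le\frac12\log d$ for large $n$. For independent uniform $\theta,\theta'$, the variable $X=\langle v_\theta,v_{\theta'}\rangle$ is symmetric, with $|X|\le\tau$ and $\mathbb EX^2\le2\tau^2/d$. Thus
$$\mathbb Ee^{yX}\le1+\tfrac12y^2\,\mathbb EX^2\cosh(y\tau)\le\exp(y^2\tau^2/\sqrt d).$$
By (15),
$$\mathbb E_0\,\mathcal L_{\mathbf f}\mathcal L_{\mathbf f'}\le C\exp\Bigl\{\frac{\tau^2\langle\mathbf f,\mathbf f'\rangle^2}{p\sqrt d}\Bigr\}.$$
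Given $\mathbf f\in\mathcal A$, and before conditioning $\mathbf f'$, the inner product is Gaussian with variance at most $n_+$. The right side therefore has bounded expectation once $\tau^2\le c\sqrt d/4$, which holds for large $d$. This proves (12) and completes the proof. $\square$
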